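# SHARP BOUNDS ON THE NUMBER OF VARIABLES NEEDED TO REPRODUCE AN OPTIMAL VALUE FUNCTION UNDER THE MANGASARIAN-FROMOVITZ CONSTRAINT QUALIFICATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Mangasarian-Fromovitz constraint qualification, a program with $n$ variables, $p$ equality constraints and $k$ parameters can be reduced locally to $d=n-p$ variables. We determine how much further $d$ can be lowered, in the worst case, if only the optimal value function near a given parameter value must be preserved. The old and new programs must have data of the same smoothness class, have uniformly compact feasible regions, and satisfy the constraint qualification at their solutions. The number of constraints is unrestricted. The answer is $\min\{d,rk+2\}$ for $C^r$ data with $1\le r<\infty$, and $\min\{d,k+1\}$ for real analytic data. For $C^\infty$ data it is $d$: for every $d$ there is a one-parameter program, with a convex quartic objective on a $d$-dimensional cube, from which no variable can be removed.

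## 1. Introduction

The differential stability of the optimal value of a nonconvex program is usually studied under two hypotheses: uniform compactness of the feasible region, and the Mangasarian-Fromovitz constraint qualification (MFCQ) at the solutions. Under these hypotheses Gauvin and Tolle [12] bounded the directional difference quotients of the optimal value for right-hand side perturbations. Fiacco [9] and Gauvin and Dubeau [11] obtained the bounds for general perturbations, and the optimal value is shown in [11] to be locally Lipschitz. Recent developments include the directional estimates of Bai and Ye [2] and the results of Bolte, Pauwels and Traoré [6] for definable data.

Fiacco's proof rests on a reduction of variables. The equalities are solved for $p$ of the $n$ variables, and the resulting program in $n-p$ variables is shown to inherit MFCQ. Other work suggests that far fewer variables may suffice when only the optimal value matters. In the singularity theory of generic unconstrained smooth families (see Bryzgalova [7] and Bogaevsky [4]), one variable is enough for up to six parameters. Bolte, Le, Pauwels and Vaiter [5], imposing no constraint qualification, represented every proper lower semicontinuous function with closed domain by a $C^\infty$ bilevel program with three lower-level variables. In the other direction, Yomdin [17] found obstructions to representing a function as the maximum of a family of given dimension and given finite smoothness.

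This paper asks how far the reduction of variables can be carried without leaving the class of programs considered in [9]. For data of finite smoothness, and for analytic data, $n-p$ can always be lowered to a number that depends only on the smoothness class and the number of parameters, and we find this number exactly. One might expect the same for $C^\infty$ data, which lie between these classes. Our principal result, Theorem 4.1, is that for $C^\infty$ data the count $n-p$ cannot in general be lowered at all, even with one parameter. The three cases are collected in Theorem 4.10.

Lemma 3.1 restates the reduction of [9]. Lemma 3.2 is a form of Sard's theorem, and Lemma 4.4 adapts a construction going back to Whitney [16]. To our knowledge, Theorem 3.5 and the sharp bounds of Section 4 are new.

## 2. Notation and Definitions

The programs considered have the form

$$\min_x f(x,\varepsilon)\quad\text{s.t.}\quad g_i(x,\varepsilon)\ge 0\ \ (i=1,\dots,m),\qquad h_j(x,\varepsilon)=0\ \ (j=1,\dots,p),\qquad P(\varepsilon)$$

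with $x\in E^n$, $\varepsilon\in E^k$ and $k\ge1$. The program is of class $C^r$ if $f,g,h$ are of class $C^r$ on $E^n\times E^k$. Here $r$ is a positive integer, $\infty$, or $\omega$ (real analytic).

We write $R(\varepsilon)$, $S(\varepsilon)$ and $f^*(\varepsilon)$ for the feasible region, the solution set and the optimal value. The Lagrangian is $L=f-\mu^Tg+\lambda^Th$. The set $K(x,\varepsilon)$ of Kuhn-Tucker vectors consists of the $(\mu,\lambda)$ with $\nabla_xL=0$, $\mu\ge0$ and $\mu_ig_i=0$ for all $i$. The Euclidean norm is $|\cdot|$, the maximum norm is $\|\cdot\|$, and $\mathcal H^\alpha$ is Hausdorff measure. Lipschitz constants refer to $\|\cdot\|$.

MFCQ holds at a feasible point if $\nabla_xh$ has rank $p$ and some vector $\xi$ satisfies $\nabla_xh\,\xi=0$ and $\nabla_xg_i\,\xi>0$ for every binding $g_i$.

**Definition 2.1.** A program is *regular* if $R(0)\ne\emptyset$, the sets $R(\varepsilon)$ lie in a fixed compact set for $\varepsilon$ near $0$, and MFCQ holds at each point of $S(0)$. Its *dimension* is $n-p$.

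We use two known properties of a regular program. They hold for every sufficiently small closed cube $B$ centered at $0$.

(A) The function $f^*$ is Lipschitz on $B$. For $\varepsilon\in B$, the set $S(\varepsilon)$ is nonempty, and at each of its points MFCQ holds and $K(x,\varepsilon)\neq\emptyset$. The set
$$\Gamma=\{(x,\varepsilon,\mu,\lambda):\ \varepsilon\in B,\ x\in S(\varepsilon),\ (\mu,\lambda)\in K(x,\varepsilon)\}$$
is compact. See [10, 11].

(B) If $\varepsilon$ is interior to $B$, $x\in S(\varepsilon)$ and $z\in E^k$, then by [9, Theorem 4.8]
$$\limsup_{\beta\to0^+}\frac{f^*(\varepsilon+\beta z)-f^*(\varepsilon)}{\beta}\le\max_{K(x,\varepsilon)}\nabla_\varepsilon L\,z.$$

**Definition 2.2.** For a function $v$ defined near $0\in E^k$, let $\nu_r(v)$ be the least dimension of a regular $C^r$ program with $f^*=v$ near $0$, or $\infty$ if there is none. Let $D_r(d,k)$ be the largest value of $\nu_r(f^*)$ among regular $C^r$ programs of dimension $d$ with $k$ parameters.

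Clearly $D_r(d,k)\le d$. It is nondecreasing in $d$, since an idle variable confined to $[-1,1]$ can be added to a program. It is nondecreasing in $k$, since an idle parameter can be added and then set to zero in any competing program.

Section 3 develops the elimination argument behind the $C^\infty$ result. The bounds are proved in Section 4 and illustrated in Section 5. Section 6 compares them with earlier work.

## 3. Elimination of Variables

We begin by eliminating the equalities at all solutions at once.

**Lemma 3.1.** Let $P(\varepsilon)$ be a regular $C^\infty$ program of dimension $d$, and let $B$ be as in (A). There are finitely many reduced programs
$$\min_x\tilde f(x,\varepsilon)\quad\text{s.t.}\quad\tilde g(x,\varepsilon)\ge0,$$
each with $C^\infty$ data on an open set $W\subset E^d\times E^k$ and each with a compact set $Z\subset W\times E^m$, such that:

i) $\tilde f(x,\varepsilon)\ge f^*(\varepsilon)$ at every feasible point of $W$;

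ii) if $(x,\varepsilon,\mu)\in Z$, then $x$ is feasible, $\tilde f(x,\varepsilon)=f^*(\varepsilon)$, MFCQ holds at $x$, and $\mu$ is a Kuhn-Tucker vector;

iii) the projections of the sets $Z$ to $E^k$ have union $B$.

*Proof.* The graph of $S$ over $B$ is compact. By the implicit function theorem, each of its points has an open neighborhood in which $h=0$ is equivalent to $x_D=x_D(x_I,\varepsilon)$, where $x_I$ consists of $d$ of the coordinates. Substitution in $f$ and $g$ gives a reduced program satisfying i). MFCQ and the Kuhn-Tucker conditions pass to this program [9, Section 3].

Write the graph as a finite union of compact sets, each lying in one of these neighborhoods. For each of them let $Z$ be the image, under $(x,\varepsilon,\mu,\lambda)\mapsto(x_I,\varepsilon,\mu)$, of the part of $\Gamma$ lying over it. ∎

The next lemma allows us, at almost every parameter value, to differentiate a system of equations as though its solutions depended smoothly on the parameter.

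**Lemma 3.2.** Let $\mathcal G$ be a finite family of $C^\infty$ real functions on an open set $W\subset E^N\times E^k$. For almost every $\varepsilon$ the following holds. For each $y$ with $(y,\varepsilon)\in W$ there is a linear map $\eta:E^k\to E^N$ such that
$$\nabla_yG\,\eta z+\nabla_\varepsilon G\,z=0$$
at $(y,\varepsilon)$, for all $z$ and for every $G\in\mathcal G$ that vanishes at $(y,\varepsilon)$.

*Proof.* For $J\subset\mathcal G$, let $M_J$ be the set of points at which the members of $J$ vanish and have linearly independent gradients in $(y,\varepsilon)$. Each $M_J$ is a $C^\infty$ manifold. By Sard's theorem, almost every $\varepsilon$ is a regular value of all the projections $M_J\to E^k$.

Fix such an $\varepsilon$ and a point $(y,\varepsilon)\in W$. Among the members of $\mathcal G$ vanishing there, choose a maximal subfamily $J$ with independent gradients. The tangent space of $M_J$ at $(y,\varepsilon)$ is annihilated by the gradients of all the vanishing members, and it projects onto $E^k$. A linear right inverse of this projection gives $\eta$. ∎

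In the rest of this section there is a single parameter, denoted by $u$. We shall eliminate variables repeatedly, and for this purpose we replace programs by a class of objects that is stable under elimination.

**Definition 3.3.** A *piece* for a function $v(u)$ consists of a $C^\infty$ function $\phi(y,u)$ on an open subset of some $E^N\times E^1$ and a compact subset $Z$ of its domain on which
$$\phi(y,u)=v(u),\qquad\nabla_y\phi(y,u)=0.$$
The piece has *index at most $d$* if $\nabla_y^2\phi$ has at most $d$ positive eigenvalues at each point of $Z$. We denote by $\iota(v,u_0)$ the least $d\ge0$ for which there are finitely many pieces of index at most $d$ whose sets $Z$, projected to the $u$-axis, cover a neighborhood of $u_0$. If there is no such $d$, then $\iota(v,u_0)=\infty$.

The number $\iota(v,u_0)$ depends only on the values of $v$ near $u_0$, and
$$\iota(v,u)\le\iota(v,u_0)\quad\text{for all $u$ near $u_0$}.\tag{3.1}$$
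Also, if $c,\rho>0$ and $w$ is $C^\infty$ near $u_1$, then
$$\hat v(u)=w(u)+c\,v\big((u-u_1)/\rho\big)\quad\text{satisfies}\quad\iota(\hat v,u_1)=\iota(v,0),\tag{3.2}$$
because the same invertible operation can be applied to each $\phi$.

**Lemma 3.4.** For a function of one parameter, $\iota(v,0)\le\nu_\infty(v)$.

*Proof.* Let a regular $C^\infty$ program of dimension $d$ have $f^*=v$ on $B$. For each reduced program of Lemma 3.1, put $y=(x,\sigma)\in E^d\times E^m$ and
$$\phi(x,\sigma,u)=\tilde f(x,u)-\sum_{i=1}^m\sigma_i^2\,\tilde g_i(x,u).$$
Consider the compact set of points $(x,\sigma,u)$ with $(x,u,\mu)\in Z$ and $\sigma_i=\sqrt{\mu_i}$. On this set the Kuhn-Tucker conditions give $\phi=v$, $\nabla_x\phi=0$ and $\partial\phi/\partial\sigma_i=-2\sigma_i\tilde g_i=0$.

The restriction of $\nabla_y^2\phi$ to the $\sigma$-directions is $-2\,\mathrm{diag}(\tilde g_i)$, which is negative semidefinite. These directions have codimension $d$, so there are at most $d$ positive eigenvalues. ∎

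We now show that unbounded negative curvature along a set of positive measure forces one variable to become removable at a nearby parameter value. The conclusion holds on a full neighborhood of that value, whatever $v$ does off the set.

**Theorem 3.5.** Let $w$ be $C^\infty$ on $(0,1)$, with $w''(u)\to-\infty$ as $u\to0^+$. Let $C\subset(0,1)$ meet every interval $(0,\delta)$ in a set of positive measure. Suppose that $v:E^1\to E^1$ equals $w$ on $C$ and that $\iota(v,0)=d<\infty$. Then $d\ge1$, and $\iota(v,u_0)\le d-1$ for some $u_0\in C$.

*Proof.* Take finitely many pieces $(\phi,Z)$ of index at most $d$ covering an interval $(-\delta,\delta)$. Let $M$ bound $|\phi_{uu}|$ on all the sets $Z$, and decrease $\delta$ so that $w''<-M$ on $(0,\delta)$.

For each piece put $\psi=\phi-w$ on the part of the domain where $0<u<\delta$. Apply Lemma 3.2 to the family consisting of $\psi$ and all its first partial derivatives. Choose $u_0\in C\cap(0,\delta)$ outside the finitely many exceptional null sets.

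Let $(y_0,u_0)$ be any point of any $Z$ lying over $u_0$. There $\psi=0$ and $\nabla_y\psi=0$. The vector $\eta$ given by Lemma 3.2 satisfies $\nabla_y\psi\,\eta+\psi_u=0$, so $\psi_u=0$ as well. Thus every member of the family vanishes at $(y_0,u_0)$, and the lemma gives
$$H\eta+b=0,\qquad b^T\eta+\psi_{uu}=0,$$
where $H=\nabla_y^2\phi$ and $b$ is the column of mixed derivatives $\phi_{y_iu}$. Therefore
$$\eta^TH\eta=\phi_{uu}(y_0,u_0)-w''(u_0)>0.\tag{3.3}$$
At least one such point $(y_0,u_0)$ exists, so $d\ge1$.

Make a linear change of $y$ so that $\eta$ is the first coordinate vector, and write $y=(y_1,\hat y)$. By (3.3) and the implicit function theorem, $(y_0,u_0)$ has an open neighborhood $T$ in which $\phi_{y_1y_1}>0$ and the equation $\phi_{y_1}=0$ is equivalent to $y_1=y_1(\hat y,u)$, with $y_1(\cdot,\cdot)$ of class $C^\infty$. Put
$$\hat\phi(\hat y,u)=\phi\big(y_1(\hat y,u),\hat y,u\big).$$
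Let $T_0\subset T$ be a compact neighborhood of $(y_0,u_0)$, and let $\hat Z$ be the projection of $Z\cap T_0$ to the $(\hat y,u)$-space.

On $\hat Z$ we have $\hat\phi=v$ and $\nabla_{\hat y}\hat\phi=0$. Moreover, $\nabla_{\hat y}^2\hat\phi$ is the Schur complement of the positive entry $\phi_{y_1y_1}$ in $\nabla_y^2\phi$. By Sylvester's law of inertia it has one positive eigenvalue fewer. Hence $(\hat\phi,\hat Z)$ is a piece of index at most $d-1$.

For each original $Z$, the interiors of finitely many sets $T_0$ cover the part of $Z$ over $u_0$. Since $Z$ is compact, they also cover the part of $Z$ over some neighborhood of $u_0$. The resulting new pieces therefore cover a neighborhood of $u_0$. ∎

## 4. Bounds on the Number of Variables

We treat $C^\infty$ data first. The construction places small copies of a function that needs $n-1$ variables in the gaps of a set on which Theorem 3.5 applies.

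**Theorem 4.1.** For every $n\ge1$ there are $C^\infty$ functions $a_j\ge0$ and $b_j$ on $E^1$ such that the optimal value $v_n(u)$ of
$$\min_x\ \sum_{j=1}^n\big(a_j(u)x_j^4-b_j(u)x_j\big)\quad\text{s.t.}\quad-1\le x_j\le1\ \ (j=1,\dots,n)\tag{4.1}$$
satisfies $\nu_\infty(v_n)=\iota(v_n,0)=n$.

*Proof.* Let $\chi\ge0$ be a $C^\infty$ function equal to $1$ near $0$ and to $0$ for $|u|\ge1$. Put
$$w(u)=\min_{|y|\le1}\chi(u)(y^4-4uy)=-3\chi(u)|u|^{4/3}.$$
Then $w$ is $C^\infty$ away from $0$, and $w''(u)=-\tfrac43u^{-2/3}$ for small $u>0$.

In each interval $[2^{-j-1},2^{-j}]$, $j\ge1$, choose a compact, perfect, nowhere dense set of positive measure. Let $C$ be the union of these sets. List the bounded complementary intervals of all the individual sets as $I_i=(u_i-\rho_i,u_i+\rho_i)$, $i\ge1$. The $I_i$ are pairwise disjoint, lie in $(0,\frac12)$ and miss $C$. Every point of $C$ is a limit of midpoints $u_i$.

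Set $F_0=0$, $v_0=0$, and define recursively
$$F_n(x_1,\dots,x_n,u)=\chi(u)(x_n^4-4ux_n)+\sum_{i\ge1}c_{ni}\,F_{n-1}\Big(x_1,\dots,x_{n-1},\frac{u-u_i}{\rho_i}\Big).\tag{4.2}$$
Suppose $F_{n-1}$ has the form of the objective in (4.1), with coefficients vanishing for $|u|\ge1$. Choose $c_{ni}>0$ so small that the coefficients of the $i$th term, and their derivatives up to order $i$, are bounded by $2^{-i}$. The series of coefficients then converge uniformly with all derivatives. Thus $F_n$ has the same form, and its coefficients also vanish for $|u|\ge1$. We take $F_n$ as the objective in (4.1).

For each $u$ at most one term of the series is nonzero, and $x_n$ does not occur in the series. Consequently
$$v_n(u)=w(u)+\sum_{i\ge1}c_{ni}\,v_{n-1}\Big(\frac{u-u_i}{\rho_i}\Big),\tag{4.3}$$
where the $i$th term vanishes outside $I_i$. Program (4.1) is regular, so Lemma 3.4 gives $\iota(v_n,0)\le\nu_\infty(v_n)\le n$.

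We prove $\iota(v_n,0)\ge n$ by induction, the case $n=0$ being trivial. By (4.3), $v_n=w$ on $C$. Theorem 3.5 gives $u_0\in C$ with $\iota(v_n,u_0)\le\iota(v_n,0)-1$. For a midpoint $u_i$ close enough to $u_0$, relations (3.1), (3.2) and (4.3) give
$$\iota(v_n,0)-1\ \ge\ \iota(v_n,u_i)\ =\ \iota(v_{n-1},0)\ \ge\ n-1.\qquad∎$$

The theorem has a consequence that does not mention optimization.

**Corollary 4.2.** For every $n\ge1$ there is a compact subset of the plane that is the image of $[-1,1]^{n+1}$ under a $C^\infty$ map, but is not the image of any cube of lower dimension under a $C^\infty$ map.

*Proof.* Let $G(x_1,\dots,x_n,u)$ be the series in the definition of $F_{n+1}$. Its minimum over $x\in[-1,1]^n$ is $v=v_{n+1}-w$. Let $X$ be the image of $[-1,1]^{n+1}$ under $(x,u)\mapsto(u,G(x,u))$.

Suppose $X=\Phi([-1,1]^q)$ with $\Phi=(\Phi_1,\Phi_2)$ of class $C^\infty$ on $E^q$. By Sard's theorem, some $u_0\in C$ is a regular value of $\Phi_1$ on every relatively open face of the cube, including its interior. In the program
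$$\min_y\Phi_2(y)\quad\text{s.t.}\quad\Phi_1(y)=u_0+\varepsilon,\quad y\in[-1,1]^q,$$
the binding constraint gradients are then independent at every point of $R(0)$. The program is therefore regular. It has dimension $q-1$ and optimal value $v(u_0+\varepsilon)$. By Lemma 3.4, (3.1) and (3.2), a midpoint $u_i$ near $u_0$ satisfies
$$q-1\ge\iota(v,u_0)\ge\iota(v,u_i)=\iota(v_n,0)=n.\qquad∎$$

In the other smoothness classes, variables can be saved by parametrizing the graph of the optimal value. The next lemma turns such a parametrization into a regular program.

**Lemma 4.3.** Let $\kappa>0$ and $N\ge0$, and let $(a^l,b^l):E^N\to E^k\times E^1$, $l=1,\dots,q$, be maps of class $C^r$. Then
$$V(\varepsilon)=\min_l\ \min_{\|y\|\le2}\ \big[b^l(y)+\kappa\|\varepsilon-a^l(y)\|\big]\tag{4.4}$$
satisfies $\nu_r(V)\le N+1$.

*Proof.* Let $\pi_l$ be the Lagrange interpolation polynomials for the nodes $1,\dots,q$, and put $(a,b)(y,x_0)=\sum_l\pi_l(x_0)\,(a^l,b^l)(y)$. Minimize $t$ over $(y,x_0,t)$ subject to
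$$t-b(y,x_0)\pm\kappa\big(\varepsilon_j-a_j(y,x_0)\big)\ge0\quad(j=1,\dots,k),$$
$$-2\le y_i\le2\quad(i=1,\dots,N),\qquad t\le V(0)+1,\qquad(x_0-1)\cdots(x_0-q)=0.$$
The feasible regions lie in a fixed compact set, and the optimal value is $V$ near $0$. The equality has a nonzero gradient at feasible points, and the upper bound on $t$ is not binding on $S(0)$. The direction $(-y,0,\beta)$, with $\beta$ large, verifies MFCQ. The dimension is $(N+2)-1$. ∎

For $0<\tau\le\frac12$ let
$$\Omega_\tau=\Big\{(1-\tau)\sum_{i\ge1}t_i\tau^{i-1}:\ t_i\in\{0,1\}\Big\}.$$
We call the $t_i$ digits. Note that $\Omega_{1/2}=[0,1]$. If $0<\alpha\le k$ and $\tau=2^{-k/\alpha}$, the self-similar set $\Omega_\tau^k$ has positive and finite $\mathcal H^\alpha$-measure [14].

**Lemma 4.4.** Let $r$ be finite, $0<\alpha\le k$ and $\alpha<N/r$. Let $A_0$ be a translate of $\Omega_\tau^k$, where $\tau=2^{-k/\alpha}$. If $v$ is Lipschitz on $E^k$ with constant $\kappa>0$, there is a function $V$ with $\nu_r(V)\le N+1$ and
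$$v(\varepsilon)\le V(\varepsilon)\le\min_{c\in A_0}\big[v(c)+\kappa\|\varepsilon-c\|\big]\quad\text{for all }\varepsilon.\tag{4.5}$$

*Proof.* Choose $s$ with $r<s<\min\{r+1,N/\alpha\}$, and put $\theta=2^{-N/(\alpha s)}$. Then $\theta<\frac12$ and $\theta^s=\tau^{N/k}$.

Let $Y=\Omega_\theta^N$. For $y\in Y$, list the first digits of its $N$ coordinates, then the second digits, and so on. Deal this list in rotation to $k$ coordinates, obtaining a point of $\Omega_\tau^k$, and translate. This defines a map $\gamma$ of $Y$ onto $A_0$.

Suppose $y$ and $\bar y$ agree in the first $j$ digits of every coordinate, but not in the first $j+1$. Then
$$\|y-\bar y\|\ge(1-2\theta)\theta^j,\qquad\|\gamma(y)-\gamma(\bar y)\|\le\tau^{\lfloor Nj/k\rfloor}\le\tau^{-1}\theta^{sj}.$$
Hence $(\gamma,v\circ\gamma)$ satisfies a Hölder condition of exponent $s$ on $Y$.

Assign to this map zero derivatives of orders $1,\dots,r$. By Whitney's extension theorem [15, Ch. VI, Theorem 4], it extends to a $C^r$ map $(a,b_0)$ on $E^N$ with these derivatives on $Y$ and with $r$th derivatives Hölder of exponent $s-r$. Let $\delta(y)$ be the distance from $y$ to $Y$. Taylor's formula at a nearest point of $Y$, together with the Lipschitz property of $v$, gives
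$$|b_0(y)-v(a(y))|\le\text{const}\cdot\delta(y)^s.$$

Let $\Delta$ be the regularized distance to $Y$ [15, Ch. VI, Theorem 2]. It is comparable to $\delta$ and is $C^\infty$ off $Y$, with derivatives of order $j$ that are $O(\delta^{1-j})$. The derivatives of order $j$ of $\Delta^s$ are thus $O(\delta^{s-j})$. Since $s>r$, the function $\Delta^s$, set equal to $0$ on $Y$, is $C^r$ on $E^N$.

For large $M$, the function $b=b_0+M\Delta^s$ satisfies $b\ge v\circ a$, with equality on $Y$. Define $V$ by (4.4) with the single pair $(a,b)$. The inequality $b\ge v\circ a$ gives the left side of (4.5), and restricting $y$ to $Y$ gives the right side. ∎

**Theorem 4.5.** If $r$ is finite and $v$ is Lipschitz near $0\in E^k$, then $\nu_r(v)\le rk+2$.

*Proof.* Extend $v$ from a neighborhood of $0$ to a Lipschitz function on $E^k$. Apply Lemma 4.4 with $\alpha=k$, $N=rk+1$ and $A_0=[-\frac12,\frac12]^k$. By (4.5), $V=v$ on $A_0$. ∎

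For the matching lower bound we use (B) to show that a program of small dimension cannot produce too many sharp minima of $f^*$.

**Lemma 4.6.** Let $r$ be finite. Let $A\subset E^k$ be a compact set containing $0$ whose isolated points are dense in it, and put $v(\varepsilon)=\min_{c\in A}\|\varepsilon-c\|$. Suppose a regular $C^r$ program of dimension $e$ has $f^*=v$ near $0$. Then $e\ge1$, and $0$ has a neighborhood $U$ such that $\mathcal H^\alpha(A\cap U)=0$ for every $\alpha>0$ with $\alpha\ge(e-1)/r$.

*Proof.* Choose $B$ so that $f^*=v$ on $B$, and let $U$ be its interior. If $c\in A\cap U$ is isolated, then $v(c+\beta z)=\beta\|z\|$ for small $\beta>0$. By (B), each $x\in S(c)$ satisfies
$$\|z\|\le\max_{K(x,c)}\nabla_\varepsilon L\,z\quad\text{for all }z.\tag{4.6}$$
Any $c\in A\cap U$ is a limit of isolated points, and solutions at these points have a limit point $x\in S(c)$. Since $\Gamma$ is compact, (4.6) holds at this $(x,c)$ as well.

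Let $T$ be the space of vectors $(\xi,z)$ annihilated by the gradients, in $(x,\varepsilon)$, of the equalities and binding inequalities at $(x,c)$. For $(\xi,z)\in T$ and any Kuhn-Tucker vector,
$$\nabla_\varepsilon L\,z=\nabla_xL\,\xi+\nabla_\varepsilon L\,z=\nabla_xf\,\xi+\nabla_\varepsilon f\,z.$$
The last expression does not depend on the Kuhn-Tucker vector. Applying (4.6) to $z$ and $-z$ and adding, we get $z=0$.

If no inequality were binding, $T$ would contain vectors with $z\ne0$, since $\nabla_xh$ has rank $p$. So some inequality is binding. The MFCQ vector $\xi$ lies in the $e$-dimensional space $\ker\nabla_xh$, but $(\xi,0)\notin T$. Hence $e\ge1$ and $\dim T\le e-1$.

Among the constraints vanishing at $(x,c)$, choose a maximal family $J$ with independent gradients, and define $M_J$ as in Lemma 3.2. This is a $C^r$ manifold with tangent space $T$ at $(x,c)$. Its projection to $E^k$ therefore has zero differential at that point.

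By Federer's theorem [8, 3.4.3], a $C^r$ map on a manifold of dimension $\ell\ge1$ sends the points where its differential vanishes to an $\mathcal H^{\ell/r}$-null set. For $\ell=0$ the image is countable. There are finitely many families $J$, so $A\cap U$ lies in finitely many such images with $\ell\le e-1$. ∎

**Theorem 4.7.** If $r$ is finite and $1\le d\le rk+2$, there is a function $v$ on $E^k$ with $\nu_r(v)=d$.

*Proof.* For $d=1$ take $v=\|\varepsilon\|$, and apply Lemma 4.3 with $N=0$ and Lemma 4.6 with $A=\{0\}$.

For $d\ge2$ put $N=d-1$, and choose $\alpha\in(0,k]$ with $(N-1)/r\le\alpha<N/r$. Let $A_0=\Omega_\tau^k$ with $\tau=2^{-k/\alpha}$. Go through a dense sequence in $A_0$, choosing disjoint closed balls as follows. Discard a term if it lies in a ball already chosen. Otherwise make it the center of a new ball, disjoint from the earlier ones. Take the $i$th ball so small that its radius is at most $2^{-i}$ and it carries at most the fraction $2^{-i-1}$ of $\mathcal H^\alpha(A_0)$.

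Let $A$ be the closure of the set of centers. Each center is isolated in $A$. A point of $A_0$ outside all the balls is a limit of terms lying in infinitely many different balls, so it is a limit of centers. Hence $\mathcal H^\alpha(A)>0$. By compactness, $A$ has a point all of whose neighborhoods meet $A$ in positive measure. Translate $A_0$ and $A$ so that this point is $0$.

Let $v(\varepsilon)=\min_{c\in A}\|\varepsilon-c\|$. With $\kappa=1$, the right side of (4.5) is at most $v$, so $V=v$ and $\nu_r(v)\le d$. A program of dimension $e\le N$ would have $\alpha\ge(e-1)/r$, contradicting Lemma 4.6. ∎

We turn to analytic data.

**Theorem 4.8.** Every regular analytic program with $k$ parameters satisfies $\nu_\omega(f^*)\le k+1$.

*Proof.* The graph of $f^*$ over $B$ is compact and has dimension $k$. It is defined from the compact semianalytic set
$$\{(x,\varepsilon,t):\ \varepsilon\in B,\ x\in R(\varepsilon),\ t=f(x,\varepsilon)\}$$
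by inequalities, Boolean operations and projections of bounded sets, so it is subanalytic [3].

Hironaka's uniformization theorem [3, Theorem 0.1] states that a closed subanalytic set is the image of an analytic manifold of the same dimension under a proper analytic map. Here the manifold is compact, so finitely many coordinate cubes cover it. The graph is thus a finite union of sets $\Phi^l([-1,1]^k)$, with each $\Phi^l$ analytic near $[-1,1]^k$.

Put $(a^l,b^l)(y)=\Phi^l(\sin y_1,\dots,\sin y_k)$, and let $\kappa>0$ be a Lipschitz constant of $f^*$ on $B$. For $\varepsilon\in B$, (4.4) becomes
$$V(\varepsilon)=\min_{c\in B}\big[f^*(c)+\kappa\|\varepsilon-c\|\big]=f^*(\varepsilon).$$
Lemma 4.3 completes the proof. ∎

**Theorem 4.9.** The function $v(\varepsilon)=\sum_{j=1}^k|\varepsilon_j|^{4/3}$ satisfies $\nu_\omega(v)=\nu_\infty(v)=k+1$.

*Proof.* Lemma 4.3, with $a_j=y_j^3$, $b=\sum y_j^4$ and $\kappa$ large, gives $\nu_\infty(v)\le\nu_\omega(v)\le k+1$.

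Suppose a regular $C^\infty$ program of dimension $e\le k$ has $f^*=v$ on $B$. Take the reduced programs of Lemma 3.1, and write $\tilde L=\tilde f-\mu^T\tilde g$. Below, $\nabla\tilde g_i$ and $\nabla^2\tilde L$ are taken with respect to $(x,\varepsilon)$. By compactness and MFCQ there is an $M$ such that, on every $Z$, the operator norm of $\nabla^2\tilde L$ is at most $M$ and each binding constraint satisfies
$$\nabla_x\tilde g_i\ne0,\qquad|\nabla_\varepsilon\tilde g_i|\le M|\nabla_x\tilde g_i|.\tag{4.7}$$

On the region where all $\varepsilon_j>0$, apply Lemma 3.2 with $y=(x,\mu)$ to the family consisting of $\tilde L-v$, its first partial derivatives in $x$ and $\varepsilon$, the $\tilde g_i$, and the $\mu_i$. Let $\varepsilon$ be a nonexceptional point of this region interior to $B$, and let $(x,\varepsilon,\mu)\in Z$. We claim that some $z\neq0$ satisfies
$$z^T\nabla^2v(\varepsilon)z\le M(1+M^2)|z|^2.\tag{4.8}$$

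If no constraint is binding, then $\mu=0$, and $\tilde f(x,\cdot)-v$ has a local minimum at $\varepsilon$ by Lemma 3.1. In this case (4.8) holds for all $z$.

Suppose instead that $\tilde g_{i_0}$ is binding. Write $\eta z=(\xi,\dot\mu)$ and $\zeta=(\xi,z)$. Lemma 3.2 gives $\nabla\tilde g_i\,\zeta=0$ for binding $i$, and $\dot\mu_i=0$ for the other $i$. Applied to $\tilde L-v$, it then gives $\nabla_\varepsilon\tilde L=\nabla v$. So all the first partial derivatives in our family vanish, and the lemma yields
$$\nabla^2\tilde L\,\zeta-\sum_i\dot\mu_i(\nabla\tilde g_i)^T=(0,\nabla^2v\,z).$$
Multiplication by $\zeta^T$ gives $z^T\nabla^2v\,z=\zeta^T\nabla^2\tilde L\,\zeta$.

Requiring $\xi$ to be a multiple of $(\nabla_x\tilde g_{i_0})^T$ imposes $e-1<k$ linear conditions on $z$, so some $z\ne0$ meets the requirement. For this $z$, the equation $\nabla\tilde g_{i_0}\zeta=0$ and (4.7) give $|\xi|\le M|z|$. This proves (4.8).

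However, $\nabla^2v=\frac49\,\mathrm{diag}(\varepsilon_j^{-2/3})$, whose least eigenvalue tends to $\infty$ as $\varepsilon\to0$. Nonexceptional points occur arbitrarily near $0$, which contradicts (4.8). ∎

The results can now be collected.

**Theorem 4.10.** For all $d\ge1$ and $k\ge1$,
$$D_r(d,k)=\begin{cases}\min\{d,\ rk+2\},&1\le r<\infty,\\ d,&r=\infty,\\ \min\{d,\ k+1\},&r=\omega.\end{cases}$$

*Proof.* The upper bounds follow from $D_r(d,k)\le d$, property (A), and Theorems 4.5 and 4.8. The lower bounds follow from Theorems 4.7, 4.1 and 4.9 and the monotonicity of $D_r$ in $d$ and $k$. For $r=\omega$ and $d\ge2$, Theorem 4.9 is used with $\min\{d-1,k\}$ parameters. For $r=\omega$ and $d=1$, the function $\|\varepsilon\|$ serves, by Lemmas 4.3 and 4.6. ∎

## 5. Examples

The example in [9, Section 5] has two variables and one equality, and its optimal value is $\min\{\varepsilon^2,\varepsilon^2+2\varepsilon\}$. The reduction made there leaves one variable. The regular program
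$$\min_x\ \varepsilon(x+\varepsilon)\quad\text{s.t.}\quad x(x-2)=0$$
has the same optimal value and dimension $0$. An individual program may thus admit a further reduction even when the worst case does not.

To illustrate (3.3), take $\phi=y^4-4uy$ and $w=-3u^{4/3}$ with $u>0$. At $y=u^{1/3}$ we have $H=12u^{2/3}$ and $\eta=\frac13u^{-2/3}$, so
$$\eta^2H=\tfrac43u^{-2/3}=\phi_{uu}-w''.$$
The variable that produces the curvature of $w$ is nondegenerate at $u>0$. It therefore cannot also produce the singularities that (4.3) places near $u$.

The sign of the curvature matters. The case $n=1$ of Theorem 4.1 gives $\nu_\infty(-|u|^{4/3})=1$, while Theorem 4.9 gives $\nu_\infty(|u|^{4/3})=2$.

Finally, consider the function $v_{100}$ of Theorem 4.1. By Theorem 4.5 it is, near $0$, the optimal value of a regular $C^1$ program of dimension $3$ and of a regular $C^{10}$ program of dimension $12$. Every regular $C^\infty$ program with this optimal value has dimension at least $100$, however many constraints it uses.

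## 6. Related Results

The question studied here depends on the constraint qualification. Every closed set is the zero set of a nonnegative $C^\infty$ function. If $\rho(t,\varepsilon)\ge0$ vanishes exactly on the graph of a continuous function $v$, then minimizing $t$ subject to $-\rho\ge0$ gives $v$ with one variable, but MFCQ fails. The representation theorem of [5] likewise assumes no constraint qualification.

Theorem 4.5 is a converse to the Lipschitz theorem of Gauvin and Dubeau [11]. For each finite $r$, the optimal value functions of regular $C^r$ programs are, locally, exactly the Lipschitz functions. In the program that proves this we have $q=1$, so $x_0$ and the equality can be dropped, and the parameters enter only through linear right-hand sides. Thus the right-hand side perturbations of Gauvin and Tolle [12], restricted to a linear subspace, already produce every optimal value function covered by the general bounds of [9, 11].

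The map in Lemma 4.4 is of a known type. Maps of class $C^r$ that send a set of flat points onto a cube originate with Whitney [16]; see Ainouline [1] for general exponents. The additional steps here are keeping the image in the epigraph of $v$ and matching the resulting count by means of (B).

The closest precedent for the lower bounds is Yomdin's work on maxima of smooth families [17], where the feasible set does not vary with the parameter. Obstructions that compare dimension with smoothness, such as those of [17] and Lemma 4.6, do not distinguish between dimensions when $r=\infty$. Theorem 4.1 instead counts positive eigenvalues. Eliminating a nondegenerate stationary variable is a standard device in singularity theory and in the theory of phase functions [13]. Theorem 3.5 forces such an elimination in every representation of a given function, and the nesting in (4.2) allows it to be repeated. The resulting programs are highly degenerate, so there is no conflict with the small normal forms known for generic families [4, 7].

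## REFERENCES

1. Ainouline, A., "Critical Values Lie on a Line," *Abstract and Applied Analysis*, 2004, no. 9.

2. Bai, K., and J. J. Ye, "Directional Derivative of the Value Function for Parametric Set-Constrained Optimization Problems," arXiv:2311.03604.

3. Bierstone, E., and P. D. Milman, "Semianalytic and Subanalytic Sets," *Publications Mathématiques de l'IHÉS*, 67, 1988, pp. 5-42.

4. Bogaevsky, I. A., "Perestroikas of Shocks and Singularities of Minimum Functions," arXiv:math/0204237.

5. Bolte, J., Q.-T. Le, E. Pauwels, and S. Vaiter, "Geometric and Computational Hardness of Bilevel Programming," arXiv:2407.12372.

6. Bolte, J., E. Pauwels, and C. Traoré, "The Adjoint State Method for Parametric Definable Optimization without Smoothness or Uniqueness," arXiv:2603.26503.

7. Bryzgalova, L. N., "Maximum Functions of a Family of Functions Depending on Parameters," *Functional Analysis and Its Applications*, 12, 1978, pp. 50-51.

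8. Federer, H., *Geometric Measure Theory*, Springer-Verlag, New York, 1969.

9. Fiacco, A. V., "Optimal Value Differential Stability Bounds under the Mangasarian-Fromovitz Constraint Qualification," Technical Paper T-435, Institute for Management Science and Engineering, The George Washington University, October 1980.

10. Gauvin, J., "A Necessary and Sufficient Regularity Condition to Have Bounded Multipliers in Nonconvex Programming," *Mathematical Programming*, 12, 1977, pp. 136-138.

11. Gauvin, J., and F. Dubeau, "Differential Properties of the Marginal Function in Mathematical Programming," *Mathematical Programming Study*, 19, 1982, pp. 101-119.

12. Gauvin, J., and J. W. Tolle, "Differential Stability in Nonlinear Programming," *SIAM Journal on Control and Optimization*, 15, 1977, pp. 294-311.

13. Hörmander, L., "Fourier Integral Operators I," *Acta Mathematica*, 127, 1971, pp. 79-183.

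14. Hutchinson, J. E., "Fractals and Self Similarity," *Indiana University Mathematics Journal*, 30, 1981, pp. 713-747.

15. Stein, E. M., *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

16. Whitney, H., "A Function Not Constant on a Connected Set of Critical Points," *Duke Mathematical Journal*, 1, 1935, pp. 514-517.

17. Yomdin, Y., "On Functions Representable as a Supremum of a Family of Smooth Functions," I and II, *SIAM Journal on Mathematical Analysis*, 14, 1983, and 17, 1986.
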